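# Exact minimization costs as much as interpolation: sharp evaluation counts for derivative-free methods with linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a derivative-free method can find a minimizer with fewer function values than it would take to interpolate the objective. Methods may be adaptive and randomized, and values are exact. Firstly, let the objective range over a finite-dimensional space of real-analytic functions that contains the affine functions. For almost every objective, a method that returns an exact local minimizer over a polyhedron has determined the objective, up to a constant, on the smallest face containing that minimizer. In particular, a strictly convex quadratic with an interior minimizer costs exactly $(n+1)(n+2)/2$ values. Secondly, a superlinear step without stored values, towards a nondegenerate minimizer on a face of dimension $d\ge1$, costs exactly $(d+1)(d+2)/2$ values from a bounded region, when a bound on the current error is given. Thirdly, for strictly convex quadratics of unrestricted condition number, deciding whether a single constraint is active requires more than $n(n+1)/2$ values. Finally, saddle points are cheaper. For an unconstrained strictly convex–concave quadratic with known blocks of sizes $n_+$ and $n_-$, the cost is $(n_+^2+n_-^2)/2+O(n^{3/2})$.

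**MSC:** 90C56; 90C60; 65K05; 68Q17

**Keywords:** Derivative-free optimization; Inequality constraints; Fully quadratic model; Lower bounds; Superlinear convergence

## 1 Introduction

We study the number of function values needed to solve

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b. \tag{1}$$

The nonzero rows $a_i^T$ of $A\in\mathbb R^{m\times n}$ and the vector $b$ are known, and $m=0$ is allowed. The feasible set $\Omega$ has nonempty interior. Values of $f$ are exact, and all other computation is free.

### 1.1 Interpolation models and inequality constraints

Each feasible point lies in the relative interior $\operatorname{ri}F$ of exactly one face $F$, where $\Omega$ itself counts as a face. Let $d=\dim F$, and let the columns of $Z\in\mathbb R^{n\times d}$ be an orthonormal basis of the directions of $F$. We call $x_*$ a *nondegenerate minimizer on $F$* if

$$x_*\in\operatorname{ri}F,\qquad Z^T\nabla f(x_*)=0,\qquad Z^T\nabla^2f(x_*)Z\succ0. \tag{2}$$

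Every KKT point that satisfies the second-order sufficient condition is of this kind.

Gao and Cao [1] proposed an affine-scaling derivative-free trust-region method for (1) and studied its global and local convergence. Their analysis rests on fully quadratic models [2], whose error on a region of radius $\Delta$ is $O(\Delta^3)$. The standard way to obtain such a model is to interpolate at $(n+1)(n+2)/2$ points, as in [3, 4]. Reference [5] developed interpolation at feasible points for convex constraints.

Much work has gone into avoiding a complete model. Reference [6] minimizes a convex quadratic by line searches along conjugate directions. Reference [7] uses underdetermined models, and [8] exploits sparsity of the Hessian.

**Motivation** Counting coefficients shows that $(n+1)(n+2)/2$ values are needed to produce the *model*. An optimization method, however, only has to produce a *point*. That point has $n$ coordinates, and for a convex quadratic $2n$ values suffice to verify an interior minimizer. So counting does not show that the cost of a complete model is necessary, and an adaptive method might leave many coefficients unknown.

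### 1.2 Lower bounds for adaptive methods

For systems of equations, such savings do occur. Reference [9] showed that a general linear system can be solved from about $n^2/2$ adaptively chosen scalar products with its rows, which is half the number of coefficients. It also proved that this is optimal for general matrices and observations of that type. Reference [10] obtains the corresponding saving for nonlinear systems.

For convex quadratics, the classical lower bounds count matrix–vector products and are of order at most $n$ [11, 12]. Reference [13] proved a bound of order $n^2/\log n$ for deterministic minimization of nonsmooth convex functions from exact values. Further lower bounds appear in [14], and randomized bounds of order $n^2$ for smooth convex objectives are reported in [15, Appendix G.4]. These results give orders of magnitude at explicit accuracies. They do not decide whether interpolation can be improved upon.

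We work under the following assumption.

**Assumption**

(A1) $V$ is a finite-dimensional vector space of real-analytic functions on a connected open set containing $\Omega$, and $V$ contains the affine functions.

Examples are the polynomials of a given degree, the quadratics with a given sparsity pattern, and spans of finitely many Gaussian radial basis functions together with the affine functions.

**Definition 1** The *interpolation number* $N_F$ of a face $F$ is the dimension of $\{q|_F:q\in V\}$.

The main results are as follows.

- Under (A1), for almost every $f\in V$, returning an exact local minimizer in $\operatorname{ri}F$, with $\dim F\ge1$, requires $N_F$ values (Theorem 2).
- For $p\ge2$, a step that is optimal up to $o(\Delta^p)$ in a feasible trust region costs exactly $\binom{n+p}{p}$ values in the worst case (Theorem 3).
- A superlinear step without stored values, sampling in a bounded region, costs exactly $(d+1)(d+2)/2$ values near a point satisfying (2) (Theorem 4).
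- For strictly convex quadratics of unrestricted condition number on a half-space, deciding whether the constraint is active costs $n(n+1)/2+1$ or $n(n+1)/2+2$ values (Theorem 5).
- Saddle points of convex–concave quadratics can be up to twice as cheap as minimizers, and we determine their cost to leading order (Theorem 6).

The main tool is Theorem 1. It says that the data leave as many components of the gradient undetermined at a minimizer as they do at a generic point, however the samples were chosen.

Section 2 describes the methods considered. Section 3 contains the proofs, Sect. 4 gives examples, and Sect. 5 concludes.

**Notation** $\|\cdot\|$ is the Euclidean norm and $B(x,\Delta)$ is a closed ball. $\mathcal P_p(\mathbb R^d)$ is the space of polynomials of degree at most $p$, and $N(d,p)=\binom{d+p}{p}$ is its dimension. "Null" and "almost every" refer to Lebesgue measure on the space or manifold in question. In dimension zero, null means empty.

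## 2 A general derivative-free method and an interior step

The lower bounds apply to every method of the following form. All choices are Borel measurable.

**Algorithm 1** General adaptive method with $t$ observations

1. Draw a random seed, independent of $f$.
2. For $j=1,\dots,t$, choose a linear functional $\phi_j$ on $V$ from the seed and the earlier answers, and observe $\phi_j(f)$.
3. Compute an output $\hat x$ from the seed and the answers.

The method is *derivative-free* if each observation is a value $\phi_j(f)=f(y^j)$. The points $y^j$ need not be feasible.

**Remark 1** Put $K_0=V$ and $K_j=\ker\phi_1\cap\dots\cap\ker\phi_j$. For a fixed seed, the objectives that give the same first $j$ answers as $f$ are exactly those in $f+K_j$. The first $j$ answers and the seed determine both $K_j$ and $K_{j+1}$.

**Remark 2** A method with an adaptive stopping rule is covered by truncating it after $t$ observations, for each $t$. Shorter runs are padded with repeated observations.

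The next procedure attains the local lower bound with strictly feasible points. It combines ordinary interpolation with active-set identification in the spirit of [16]. For each $d$, fix points $s^1,\dots,s^{N(d,2)}$ in the unit ball of $\mathbb R^d$ at which quadratic interpolation is uniquely solvable.

**Algorithm 2** Interior interpolation step from $x\in\operatorname{int}\Omega$ with radius $\Delta$

1. Put $I=\{i:a_i^Tx-b_i\le\|a_i\|\Delta\}$. Let $\bar x$ be the projection of $x$ onto $\{y:a_i^Ty=b_i,\ i\in I\}$, and let $Z$ be an orthonormal basis of the directions of this set.
2. Put $\tilde x=\bar x+\Delta^2(x-\bar x)$. Find the quadratic $\mu$ with $\mu(s^j)=f(\tilde x+\Delta Zs^j)$ for all $j$.
3. Return $x^+=\tilde x+\Delta Z\hat s$, where $\hat s$ minimizes $\mu$.

If an operation is undefined, or a point is not strictly feasible, the procedure returns $x$.

## 3 Main results and discussion

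Assumption (A1) holds whenever $V$ appears. The upper bound for local convergence uses a different assumption.

**Assumption**

(A2) The function $f$ has a Lipschitz continuous Hessian near a point $x_*$ that satisfies (2), with $d\ge1$.

### 3.1 The information left after sampling

Fix an inner product on $V$, and let $\Pi_j$ be the orthogonal projector onto $K_j$.

An *experiment of length $t$* is a random tuple $(f,\Pi_1,\dots,\Pi_t,\hat x)$ with the following properties. The function $f$ is standard Gaussian in $V$. The ranges $K_j$ of the orthogonal projectors $\Pi_j$ decrease, and $\operatorname{codim}K_j\le j$. Finally, with $\Pi_0=I$ and an independent standard Gaussian $g$,

$$(f,\Xi_j)\ \text{ and }\ (f-\Pi_jf+\Pi_jg,\ \Xi_j)\ \text{ have the same law},\qquad 0\le j\le t, \tag{3}$$

where $\Xi_j=(\Pi_j,\Pi_{j+1})$ for $j<t$ and $\Xi_t=(\Pi_t,\hat x)$.

The conditioning argument in the next lemma is standard in information-based complexity [17].

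**Lemma 1**

(a) *Algorithm 1, applied to a standard Gaussian $f$, produces an experiment.*

(b) *A weak limit of experiments of length $t$ is an experiment of length $t$.*

(c) *If instead $f$ is uniform on a bounded Borel set $E$ of positive volume, then, given the seed and the first $j$ answers, it is uniform on $(f+K_j)\cap E$.*

*Proof* We claim that the seed and the first $j$ answers determine $f-\Pi_jf$, and that $\Pi_jf$ is conditionally standard Gaussian in $K_j$. This is clear for $j=0$. Given these data, $\phi_{j+1}$ is fixed. If it vanishes on $K_j$, its answer adds nothing. Otherwise its answer reveals exactly the coordinate of $\Pi_jf$ orthogonal to $K_{j+1}$, which is independent of $\Pi_{j+1}f$. The claim follows by induction.

Since the same data determine $\Xi_j$, we obtain (3). Part (c) follows from Bayes' formula, because the uniform law has a density with respect to the Gaussian law.

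For (b), the conditions $\Pi_{j+1}\Pi_j=\Pi_{j+1}$ and $\operatorname{tr}(I-\Pi_j)\le j$ are closed. Both sides of (3) are continuous functions of the tuple and $g$, so (3) passes to the limit. □

The next lemma says that an unknown additive constant uses up one value.

**Lemma 2** *Let $f\in V$ be random, and let $c$ be independent and uniform on $[-R,R]$. Apply a derivative-free method with $t\ge1$ values to $f+c$. There is a method with $t-1$ observations of $f$ such that the two joint laws of $f$ and the output differ by $o(1)$ in total variation as $R\to\infty$.*

*Proof* Draw $\tau$ uniformly from $[-R,R]$, and answer the query $y^j$ by $\tau+f(y^j)-f(y^1)$. This takes $t-1$ observations and runs the given method on $f+c'$, where $c'=\tau-f(y^1)$. Given $f$ and the original seed, the laws of $c$ and $c'$ differ by at most $\min\{1,|f(y^1)|/(2R)\}$. Apply dominated convergence. □

### 3.2 Exact minimization

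For a finite-dimensional space $K$ of smooth functions on an open set $U\subset\mathbb R^d$, put

$$r_K(x)=\dim\{\nabla q(x):q\in K\}.$$

Suppose that $r_K$ has the constant value $r$ on $U$. Near any point, choose $q_1,\dots,q_r\in K$ with independent gradients. Complete $\alpha=(q_1,\dots,q_r)$ to a smooth chart $(\alpha,\beta)$ onto a product of open boxes. For each $q\in K$, the differential $dq$ is a combination of the $d\alpha_i$, so $q$ depends on $\alpha$ only.

We call such a chart *adapted*. A set $S\subset U$ is *saturated* if, in each adapted chart, membership in $S$ depends on $\alpha$ only.

**Lemma 3** *Let $r_K$ be constant on $U$, let $S\subset U$ be relatively closed, null and saturated, and let $f_0$ be smooth on $U$. For almost every $q\in K$, the function $f_0+q$ has no critical point in $S$ with positive definite Hessian.*

*Proof* The exceptional set of $q$ is the projection of a $\sigma$-compact set, so it is measurable. Countably many adapted charts cover $U$, and it suffices to treat one. There $S=\{\alpha\in S_0\}$, with $S_0$ null in $\mathbb R^r$. If $r=0$, then $S_0$ is empty. Let $r\ge1$ and put

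$$M=\{(\alpha,\beta):\ \partial_\beta f_0=0,\ \ \partial^2_\beta f_0\succ0\}.$$

By the implicit function theorem, $M$ is covered by countably many smooth graphs $\beta=\zeta(\alpha)$. If $r=d$, then $M$ is the whole chart.

At a critical point, positive definiteness of the Hessian does not depend on the chart. Functions in $K$ do not depend on $\beta$. Hence, for every $q\in K$, all critical points of $f_0+q$ with positive definite Hessian lie in the same set $M$.

Fix $q\in K$ and let $c\in\mathbb R^r$. If $f_0+q-\sum_ic_iq_i$ has such a critical point in $S$, then

$$c=\partial_\alpha(f_0+q)(\alpha,\zeta(\alpha))$$

for one of the graphs and some $\alpha\in S_0$. A smooth map between open subsets of $\mathbb R^r$ sends null sets to null sets. Thus the exceptional set meets each translate of $\operatorname{span}\{q_1,\dots,q_r\}$ in a null set. Fubini's theorem completes the proof. □

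Now fix a face $F$ with $d\ge1$ and regard $\operatorname{ri}F$ as an open subset of $\mathbb R^d$. For $K\subset V$, we compute $r_K$ from the restrictions to $\operatorname{ri}F$. A point is *regular for $K$* if $r_K$ attains its maximum there.

The remaining points are the common zeros of analytic minors that do not all vanish identically. Since $\operatorname{ri}F$ is connected, they form a relatively closed null set.

**Theorem 1** *In every experiment of length $t$, the following hold almost surely.*

(a) *Every nondegenerate minimizer of $f$ on $F$ is regular for $K_t$.*

(b) *If $\hat x$ is a nondegenerate minimizer of $f$ on $F$, then every function in $K_t$ is constant on $F$.*

*Proof* Every point is regular for $K_0=V$, since $V$ contains the affine functions. For $K'\subset K$, call $(f,K,K')$ *bad* if $f$ has a nondegenerate minimizer on $F$ that is regular for $K$ but not for $K'$. This is a Borel condition. Indeed, the two maximal ranks are Borel functions of the subspaces, and for given values of these ranks the condition is defined by the projection of a locally closed set.

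Fix $f_0$, $K$ and $K'$. Let $U$ be the open set of points regular for $K$, and let $S$ consist of the points of $U$ that are not regular for $K'$. In a chart adapted to $K$, all functions of $K'$ depend on $\alpha$ only, and so does $r_{K'}$. Hence $S$ is saturated. By Lemma 3, the triple $(f_0+q,K,K')$ is bad only for a null set of $q\in K$.

Given the tuple, $\Pi_jg$ has a density on $K_j$. So $(f-\Pi_jf+\Pi_jg,K_j,K_{j+1})$ is almost surely not bad. By (3), the same is true of $(f,K_j,K_{j+1})$. Induction on $j$ proves (a).

For (b), we first show that almost surely

$$\hat x\in\operatorname{ri}F\ \text{ and }\ Z^T\nabla f(\hat x)=0\quad\Longrightarrow\quad r_{K_t}(\hat x)=0. \tag{4}$$

By (3), we may replace $f$ by $f-\Pi_tf+\Pi_tg$. If $r_{K_t}(\hat x)>0$, the reduced gradient of this function at $\hat x$ is conditionally Gaussian with nonzero covariance. It then vanishes with probability zero, which proves (4).

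If $\hat x$ is a nondegenerate minimizer on $F$, then (a) and (4) show that the maximum of $r_{K_t}$ is zero. So every function in $K_t$ is constant on $F$. □

**Theorem 2** *Suppose that (A1) holds, and fix any method of the form of Algorithm 1. For almost every $f\in V$, the following holds with probability one. If $\hat x$ is a local minimizer of (1) in the relative interior of a face $F$ of positive dimension, then the observations determine $f|_F$ up to an additive constant. In that case*

$$t\ge N_F-1,\qquad\text{and}\qquad t\ge N_F\ \text{ if the method is derivative-free.}$$

*Conversely, $N_F$ values at fixed points of $F$ determine $f|_F$, and $\dim V$ values at fixed strictly feasible points determine $f$.*

*Proof* Fix $f$ and $F$. By Sard's theorem, for almost every linear function $\ell$, all critical points of $f+\ell$ on $\operatorname{ri}F$ have nonsingular reduced Hessians. By Fubini's theorem, for almost every $f\in V$, each local minimizer of (1) in $\operatorname{ri}F$ satisfies (2).

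There are finitely many faces, and Gaussian and Lebesgue measure have the same null sets. So Lemma 1(a) and Theorem 1(b) give

$$K_t\subset V_F:=\{q\in V:\ q\text{ is constant on }F\}.$$

The space $V_F$ has codimension $N_F-1\ge1$, so $t\ge N_F-1$. For a derivative-free method, the constant function $1$ belongs to $V_F$ but not to $K_t$. The inclusion is then strict, and $t\ge N_F$.

For the converse, the evaluations at points of $F$ span the dual of $\{q|_F:q\in V\}$, so they contain a basis. By analyticity, the evaluations at interior points span the dual of $V$. □

For $V=\mathcal P_2(\mathbb R^n)$, a method that omits even one of the $(n+1)(n+2)/2$ values therefore fails on almost every strictly convex quadratic with an interior minimizer. Knowing all coefficients in advance to any fixed positive tolerance does not change this.

### 3.3 Trust-region steps and local convergence

To pass from exact to approximate solutions, we need a bound that is uniform over all methods.

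**Lemma 4** *Let $\mathcal C\subset V$ be compact. For $f\in\mathcal C$, let $x_*(f)$ be a nondegenerate minimizer on $F$ that depends continuously on $f$. Then*

$$\eta(\delta):=\sup\int_{\mathcal C}\mathbb P\big(\|\hat x-x_*(f)\|\le\delta\big)\,df\ \longrightarrow\ 0\qquad(\delta\to0),$$

*where the supremum is over all methods with $t=N_F-2$ observations.*

*Proof* Suppose not. The Gaussian density is bounded below on $\mathcal C$. So there are $\gamma>0$, numbers $\delta_k\to0$ and experiments of length $t$ in which the closed events

$$E_{\delta_k}=\{f\in\mathcal C,\ \|\hat x-x_*(f)\|\le\delta_k\}$$

have probability at least $\gamma$. Project all outputs onto a ball containing $x_*(\mathcal C)$, which does not increase the errors. The laws are then tight, and by Lemma 1(b) a subsequence converges weakly to an experiment.

In the limit, each $E_\delta$ with $\delta>0$ has probability at least $\gamma$, by the portmanteau theorem. Hence so does $E_0$. Theorem 1(b) now gives $K_t\subset V_F$ with positive probability. This contradicts $\operatorname{codim}K_t\le N_F-2$. □

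**Theorem 3** *Let $p\ge2$ and $N=N(n,p)$. Let $B=B(x,\Delta)\subset\Omega$ with $0<\Delta\le1$, and consider derivative-free methods with output $x^+\in B$.*

(a) *There is a method with $N$ strictly feasible values such that $f(x^+)-\min_Bf\le C(n,p)L\Delta^{p+1}$ whenever the $p$th derivative of $f$ is $L$-Lipschitz on $B$.*

(b) *For each $\gamma>0$ there is $\delta=\delta(n,p,\gamma)>0$ with the following property. For every method with $N-1$ values, some $f\in\mathcal P_p(\mathbb R^n)$ satisfies*

$$\mathbb P\big(f(x^+)-\min_Bf\le\delta\Delta^p\big)\le\gamma.$$

*This $f$ is convex on $B$, and its derivatives of positive order on $B$ are bounded in terms of $n$ and $p$.*

*Proof* For (a), interpolate at a scaled copy of a fixed unisolvent set in the open unit ball. Interpolation reproduces the Taylor polynomial, so the model error on $B$ is at most a constant times $L\Delta^{p+1}$. Return a minimizer of the model over $B$.

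For (b), let $\mathcal C$ be a small closed ball in $\mathcal P_p(\mathbb R^n)$ around $\|s\|^2$. Choose it so that each $q\in\mathcal C$ has $\nabla^2q\succeq I$ on $B(0,1)$ and $\|\nabla q(0)\|\le1/4$. The minimizer $s_*(q)$ over $B(0,1)$ is then interior and continuous in $q$, and

$$q(s)-q(s_*)\ge\tfrac12\|s-s_*\|^2\qquad\text{on }B(0,1).$$

Take $f(y)=\Delta^p\big(c+q((y-x)/\Delta)\big)$, with $q$ uniform on $\mathcal C$ and $c$ uniform on $[-R,R]$. The event in (b) implies $\|(x^+-x)/\Delta-s_*(q)\|\le\sqrt{2\delta}$. By Lemmas 2 and 4, with $F=\mathbb R^n$, its probability is at most $\eta(\sqrt{2\delta})/\operatorname{vol}\mathcal C+o(1)$ as $R\to\infty$.

Choose $\delta$ so that the first term is at most $\gamma/2$, and then take $R$ large. Some pair $(q,c)$ has the required property. □

For local convergence, we can keep the objective fixed as $\Delta\to0$. A *step rule* assigns to each input $(x,\Delta)$, measurably, a derivative-free method with sample points in $B(x,\Delta_{\max})$ and output $x^+$. Here $\Delta_{\max}$ is a fixed constant. The rule has no values stored from earlier steps.

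The rule is *superlinear at $(f,x_*)$ with $t$ values* if, for each $\delta>0$,

$$\mathbb P\big(\text{at most }t\text{ values are used and }\|x^+-x_*\|\le\delta\Delta\big)\to1\qquad(\Delta\to0),$$

uniformly over $x\in\operatorname{int}\Omega\cap B(x_*,\Delta)$.

**Theorem 4** *Let $F$ be a face of dimension $d\ge1$, and put $N=(d+1)(d+2)/2$.*

(a) *Suppose that (A2) holds. For small $\Delta$ and $x\in\operatorname{int}\Omega\cap B(x_*,\Delta)$, Algorithm 2 uses $N$ strictly feasible values and returns a strictly feasible point with $\|x^+-x_*\|=O(\Delta^2)$.*

(b) *Fix any step rule. Among the quadratics with a nondegenerate minimizer $x_*$ on $F$, those at which the rule is superlinear with $N-1$ values form a null set.*

*Proof* (a) For small $\Delta$, the set $I$ is the active set at $x_*$. Hence $x_*=\bar x+\Delta Zs_*$ with $\|s_*\|\le1$, and $\|\tilde x-\bar x\|\le\Delta^3$. With $H=Z^T\nabla^2f(x_*)Z$, the sampled values are

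$$f(x_*)+\tfrac12\Delta^2(s^j-s_*)^TH(s^j-s_*)+O(\Delta^3).$$

So the coefficients of $(\mu-f(x_*))/\Delta^2$ differ by $O(\Delta)$ from those of $\frac12(s-s_*)^TH(s-s_*)$. It follows that $\hat s=s_*+O(\Delta)$ and $x^+=x_*+O(\Delta^2)$.

At the sample points and at $x^+$, constraint $i\in I$ has slack $\Delta^2(a_i^Tx-b_i)>0$. The other slacks are positive by continuity.

(b) Truncate the rule after $N-1$ values. Use orthonormal coordinates $(u,w)$, with $u\in\mathbb R^d$, such that $0\in\operatorname{ri}F$ and $F\subset\{w=0\}$. The quadratics in question are

$$f(u,w)=c+\tfrac12(u-u_*)^TH(u-u_*)+\rho(u,w),$$

where $H\succ0$, $x_*=(u_*,0)\in\operatorname{ri}F$, and $\rho$ is a quadratic vanishing on $\{w=0\}$. The parameters $(c,u_*,H,\rho)$ are smooth coordinates on this open set of quadratics. It suffices to treat a compact product set $\mathcal D$ of parameters.

Fix a vector $e$ of length $1/2$ pointing from $0$ into $\operatorname{int}\Omega$. For $\xi\in\mathbb R^d$ with $\|\xi\|\le1/2$, put

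$$v=u_*+\Delta\xi,\qquad x=(v,0)+\Delta e.$$

For small $\Delta$, uniformly on $\mathcal D$, we have $x\in\operatorname{int}\Omega\cap B(x_*,\Delta)$. Let $\pi_{\Delta,\delta}(f)$ be the probability that $\|x^+-x_*\|\le\delta\Delta$ when $\xi$ is uniform. We claim that

$$\int_{\mathcal D}\pi_{\Delta,\delta}\le C\eta(\delta), \tag{5}$$

where $C$ and $\eta$ do not depend on $\Delta$, and $\eta(\delta)\to0$.

Fix the seed. The first sample point $y^1$ depends only on $v$ and $\Delta$. In the integral over $(c,u_*,H,\rho,\xi)$, replace $u_*$ by $v$, and then replace $c$ by $\tau=f(y^1)$. Each substitution translates one variable by a function of the others, so it preserves measure. Since $y^1\in B(x,\Delta_{\max})$, the variables $(v,\tau,\rho)$ range over a bounded set that is independent of $\Delta$ and the seed.

Now fix $(v,\tau,\rho)$ as well. Put $q(s)=\frac12(s+\xi)^TH(s+\xi)+c_0$, with a dummy constant $c_0\in[0,1]$. Writing $y^j=(u^j,w^j)$, we have

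$$f(y^j)=\tau+\rho(y^j)-\rho(y^1)+\Delta^2\Big[q\Big(\frac{u^j-v}{\Delta}\Big)-q\Big(\frac{u^1-v}{\Delta}\Big)\Big].$$

The remaining $N-2$ values are therefore linear observations of $q$. Success implies that $(u^+-v)/\Delta$ is within $\delta$ of the minimizer $-\xi$ of $q$. The parameters $(H,\xi,c_0)$ are smooth coordinates for $q$ and range over a fixed compact set. Lemma 4 for $\mathcal P_2(\mathbb R^d)$ bounds the measure of the successful parameters by a constant times $\eta(\delta)$. Integrating over $(v,\tau,\rho)$ and the seed gives (5).

If the rule is superlinear at $f$, then $\pi_{1/k,\delta}(f)\to1$ for every $\delta>0$. By Fatou's lemma and (5), such $f$ occupy outer measure at most $C\eta(\delta)$ in $\mathcal D$. Let $\delta\to0$. □

Part (a) needs neither strict complementarity nor independent active constraints. Part (b) applies, in particular, to strictly convex quadratic programs with strict complementarity.

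### 3.4 Identification of an active constraint

The preceding bounds concern high accuracy. When the condition number is unrestricted, a single bit about the solution is nearly as expensive, even with a constant margin.

**Theorem 5** *Let $n\ge2$ and $\Omega=\{x:x_n\le1\}$. Let $\mathcal Q$ consist of the strictly convex quadratics whose solution lies in $B(0,2)$ and has either multiplier at least $1/2$ or slack at least $1/2$.*

(a) *Let $\gamma>0$. No derivative-free method with at most $n(n+1)/2$ values decides whether the constraint is active with probability at least $1/2+\gamma$ for every $f\in\mathcal Q$.*

(b) *A deterministic method decides this for every strictly convex quadratic with $n(n+1)/2+2$ feasible values.*

*Proof* For (b), interpolate on $\{x_n=1\}$ with $n(n+1)/2$ values and find the minimizer on this hyperplane. Two more values along the inward normal give the normal derivative there, and its sign decides the question. We prove (a) in four steps.

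*Step 1: the instances.* Identify a symmetric $n\times n$ matrix $H$ with the polynomial $h(u)=(u,1)^TH(u,1)$ in $\mathcal P=\mathcal P_2(\mathbb R^{n-1})$. This space has dimension $n(n+1)/2$.

Let $\mathcal B$ be a small open ball around $\|u\|^2$ among the polynomials without constant term, and let $\mathcal O=\mathcal B+\mathbb R$. On a neighborhood of the closure of $\mathcal O$, the minimizer $u_*(h)$ and the minimum $\kappa(h)$ are smooth, $\|u_*\|\le1$, and

$$d\kappa(h)\,q=q(u_*(h)). \tag{6}$$

Let $h$ be uniform on

$$\mathcal O_\varepsilon=\big\{h\in\mathcal O:\ \theta:=\kappa(h)/\varepsilon\in[\tfrac14,\tfrac12]\cup[2,\tfrac94]\big\},$$

and put $f(x)=c+x^THx/(2\varepsilon)-x_n$. The matrix $H$ is positive definite, because $\kappa(h)>0$ is its Schur complement. Minimizing over the first $n-1$ variables leaves $c+\theta x_n^2/2-x_n$.

On the first interval the constraint is active, with multiplier $1-\theta\ge1/2$. On the second it has slack $1-1/\theta\ge1/2$. The solution is $\min\{1,1/\theta\}(u_*,1)$. Thus $f\in\mathcal Q$, and the two cases are equally likely.

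Suppose that (a) is false. By Lemma 2, for each $\varepsilon$ there is a method with $t=\dim\mathcal P-1$ linear observations of $h$ that succeeds with probability at least $1/2+\gamma/2$. Its kernels $K_j\subset\mathcal P$ are all nonzero.

Let $\mathbb P_\varepsilon$ be the law of $(h,\Pi_1,\dots,\Pi_t)$. Along a sequence $\varepsilon\to0$, these laws converge weakly to a law $\mathbb P_0$. The component of $h$ in $\mathcal B$ is always uniform. So, under $\mathbb P_0$, almost surely $h\in\Sigma:=\{h\in\mathcal O:\kappa(h)=0\}$, and the $K_j$ are nested and nonzero.

*Step 2: a version of Lemma 3 on $\Sigma$.* Call $u$ *good* for a nonzero space $K\subset\mathcal P$ if some $q\in K$ has $q(u)\ne0$ and $\dim\{(q(u),\nabla q(u)):q\in K\}$ is maximal. The other points form a closed null set.

Let $0\ne K'\subset K$ and $h\in\Sigma$. Call $(h,K,K')$ *bad* if $u_*(h)$ is good for $K$ but not for $K'$. This is a semialgebraic condition. Fix $K$, $K'$ and an affine space $L=h_0+K$. By (6), $L\cap\Sigma$ is a hypersurface of $L$ near each $h_1$ for which $u_*(h_1)$ is good for $K$. We claim that the bad $h$ are null in this hypersurface.

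Choose $q_0\in K$ and a ball $U$ around $u_*(h_1)$ on which $q_0>0$ and all points are good for $K$. The space $\tilde K=\{q/q_0:q\in K\}$ contains $1$, so $r_{\tilde K}$ is constant on $U$. Goodness for $K'$ can be read from the values and gradients of the functions $q/q_0$ with $q\in K'$. Hence the set $S\subset U$ of points that are not good for $K'$ is saturated for $\tilde K$.

By Lemma 3, the $h\in L$ for which $h/q_0$ has a nondegenerate minimizer in $S$ form a null set $E$. This set is invariant under adding multiples of $q_0$, and $q_0$ is transversal to $\Sigma$ by (6). So $E\cap\Sigma$ is null in $L\cap\Sigma$ near $h_1$.

For $h\in L\cap\Sigma$ near $h_1$, both $h$ and $\nabla h$ vanish at $u_*(h)$. That point is therefore also a nondegenerate minimizer of $h/q_0$. All bad $h$ near $h_1$ thus lie in $E$, which proves the claim.

*Step 3: under $\mathbb P_0$, the point $u_*(h)$ is almost surely good for $K_t$.* Every point is good for $K_0=\mathcal P$. It suffices to show, for each $j$, that $(h,K_j,K_{j+1})$ is almost surely not bad. We identify subspaces with their projectors, and in this step all probabilities refer to that triple.

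For $\sigma>0$, consider the open, relatively compact set

$$G_\sigma=\{(h,\Pi,\Pi'):\ h\in\mathcal O,\ \operatorname{dist}(h,\partial\mathcal O)>\sigma,\ |\kappa(h)|<1,\ \|\Pi\nabla\kappa(h)\|>\sigma\}.$$

By (6), these sets cover the bad triples. By inner regularity, it suffices to treat a compact set $D\subset G_\sigma$ of bad triples.

For $w\in\mathcal P$, project $w$ orthogonally onto $K\cap\ker d\kappa(h)$, where $K$ is the range of $\Pi$. Let $T_w$ be the time-one flow of this vector field in $h$, with $\Pi$ and $\Pi'$ fixed. It preserves $h+K$ and $\kappa$. By compactness, the following hold for all $w$ in a small ball around $0$:

- $T_w$ is defined on $G_{\sigma/2}$ and maps $G_\sigma$ into $G_{\sigma/2}$.
- On each affine space $h+K$, the map $T_w$ is injective and has Jacobian at least $1/2$.
- The map $w\mapsto T_wh$ is a submersion into the level set of $\kappa$ in $h+K$.

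The last property holds because the derivative at $w=0$ is the projection onto the tangent space of that level set.

By Lemma 1(c) and the first two properties, $\mathbb P_\varepsilon(D')\le2\,\mathbb P_\varepsilon(T_{-w}D')$ for every Borel set $D'\subset G_\sigma$. Take for $D'$ an open neighborhood of $D$ with closure in $G_\sigma$. The portmanteau theorem gives $\mathbb P_0(D)\le2\,\mathbb P_0(T_{-w}\overline{D'})$. Shrinking $D'$ to $D$, we obtain

$$\mathbb P_0(D)\le2\,\mathbb P_0(T_{-w}D).$$

Average this over $w$. By Step 2 and the submersion property, a fixed triple belongs to $T_{-w}D$ only for a null set of $w$. Fubini's theorem gives $\mathbb P_0(D)=0$.

*Step 4: the two cases cannot be distinguished.* By Step 3 and (6), $\Pi_t\nabla\kappa(h)\ne0$ almost surely under $\mathbb P_0$. Hence there is $\sigma>0$ such that, for small $\varepsilon$ in the sequence,

$$\|\Pi_t\nabla\kappa(h)\|>\sigma\quad\text{and}\quad\operatorname{dist}(h,\partial\mathcal O)>\sigma$$

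with probability at least $1-\gamma/4$.

From such a point, follow the vector field $\Pi_t\nabla\kappa/\|\Pi_t\nabla\kappa\|^2$ for time $7\varepsilon/4$. The flow stays in $(h+K_t)\cap\mathcal O$, is injective, has Jacobian $1+O(\varepsilon)$, and raises $\theta$ by $7/4$. It sends active instances to inactive instances that give the same answers. By Lemma 1(c),

$$\mathbb P(\text{says active, is inactive})\ge\mathbb P(\text{says active, is active})-\gamma/4-O(\varepsilon).$$

The success probability equals $\frac12+\mathbb P(\text{says active, is active})-\mathbb P(\text{says active, is inactive})$. It is therefore at most $1/2+\gamma/4+O(\varepsilon)$, which is a contradiction. □

### 3.5 Stationary points that are not minimizers

Positive definiteness was used in Lemma 3 to keep the Hessian nonsingular on the directions of $\beta$. The next theorem shows that the conclusion changes without it.

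Its lower bound uses spaces of nilpotent matrices. Such spaces were first bounded in [18], trace arguments for them appear in [19], and the self-adjoint case is treated in [20]. Its upper bound is an elimination scheme related to those of [9, 10].

**Theorem 6** *Let $\Omega=\mathbb R^n$ and $n=n_++n_-$.*

(a) *Fix a derivative-free method with fewer than*

$$N(n,2)-n_+n_-=\tfrac12(n_+^2+n_-^2)+\tfrac32n+1$$

*values. For almost every quadratic whose Hessian has $n_+$ positive and $n_-$ negative eigenvalues, it returns the stationary point with probability zero.*

(b) *Suppose that subspaces $X_+$ and $X_-$ of dimensions $n_+$ and $n_-$ are known, on which the Hessian of a quadratic $f$ is positive and negative definite, respectively. Then the stationary point can be found from $\frac12(n_+^2+n_-^2)+O(n^{3/2})$ values.*

*Proof* (a) Let $f$ be standard Gaussian in $V=\mathcal P_2(\mathbb R^n)$, with Hessian $H$ and stationary point $x_*(f)$. Put $W_j=\{\nabla q(x_*):q\in K_j\}$, so that $W_0=\mathbb R^n$.

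The map $x_*$ is rational. On any affine space of objectives, and for fixed $K'$, the rank $r_{K'}(x_*(\cdot))$ therefore takes its maximal value almost everywhere on its domain. By (3), almost surely $r_{K_{j+1}}(x_*(\cdot))$ is maximal over $f+K_j$ at $f$, for every $j<t$.

Suppose that $\hat x=x_*$. By (4), almost surely $W_t=0$. Take $q\in K_t$, with Hessian $Q$, and take $q'\in K_j$. Since $\nabla q(x_*)=0$,

$$\nabla q\big(x_*(f+sq')\big)=-s\,QH^{-1}\nabla q'(x_*)+O(s^2).$$

If $QH^{-1}\nabla q'(x_*)$ were outside $W_{j+1}$, the rank would increase for small $s\ne0$. Hence $QH^{-1}W_j\subset W_{j+1}$ for all $j<t$, and $QH^{-1}$ is nilpotent.

Choose a basis in which $H=\operatorname{diag}(I_{n_+},-I_{n_-})$. In terms of the blocks of $Q$ and the Frobenius norm,

$$0=\operatorname{tr}\big((QH^{-1})^2\big)=\|Q_{11}\|_{\rm F}^2+\|Q_{22}\|_{\rm F}^2-2\|Q_{12}\|_{\rm F}^2.$$

If $Q_{12}=0$, then $Q=0$. In that case $q$ is constant, and it is zero because it vanishes at a sample point. So $q\mapsto Q_{12}$ is injective on $K_t$. This gives $\dim K_t\le n_+n_-$, and hence $t\ge N(n,2)-n_+n_-$.

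(b) Let $n_0$ be the initial dimension, and proceed recursively. If $n_+n_-=0$, interpolate. Otherwise put $k=\min\{n_+,n_-,\lceil\sqrt{n_0}\rceil\}$. Choose $k$-dimensional subspaces $E_\pm\subset X_\pm$, and interpolate $f$ on $E=E_+\oplus E_-$.

The form $H$ has inertia $(k,k)$ on $E$. So we can compute a $k$-dimensional subspace $U=\operatorname{span}\{u_1,\dots,u_k\}\subset E$ on which it vanishes. The functions

$$\ell_j(x)=f(x+u_j)-f(x)=u_j^T\nabla f(x)$$

are affine and known on $E$. Complete a basis of $E$ by $e_1,\dots,e_{n-2k}$. The values $f(e_i)$ and $f(e_i+u_j)$ then determine every $\ell_j$.

The set $\mathcal A=\{\ell_1=\dots=\ell_k=0\}$ contains $x_*$, and its direction space is the $H$-orthogonal complement $U^\perp$. Put $X'_\pm=X_\pm\cap U^\perp$, so that $\dim X'_\pm\ge n_\pm-k$. The form $H$ is nonsingular on $X'_+\oplus X'_-$, and $U$ is $H$-orthogonal to that space. A dimension count gives

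$$U^\perp=U\oplus X'_+\oplus X'_-,\qquad\dim X'_\pm=n_\pm-k.$$

On $\mathcal A$, the function $f$ is constant along $U$. Find recursively the stationary point $x'$ of $f$ on a translate of $X'_+\oplus X'_-$ inside $\mathcal A$. Then $x_*=x'+u$ for some $u\in U$.

Central differences with $2k$ values give $e^T\nabla f(x')$ for all $e\in E_+$. The equations $e^T(\nabla f(x')+Hu)=0$, for $e\in E_+$, determine $u$. Indeed, $H$ is negative definite on the $H$-orthogonal complement of $E_+$ in $E$, so that complement meets $U$ only at zero.

This stage costs

$$N(2k,2)+(k+1)(n-2k)+2k=(k+1)(n+1)+2k \tag{7}$$

values, and it reduces $\frac12(n_+^2+n_-^2)$ by $kn-k^2$. The excess is $O(n_0)$ in each stage and in the final interpolation. There are $O(\sqrt{n_0})$ stages. □

## 4 Examples

Table 1 lists the counts that Theorem 2 gives for a minimizer in $\operatorname{int}\Omega$.

**Table 1** Number of values needed for exact minimization, for almost every objective

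| Space $V$ | Values |
|---|---|
| All quadratics | $(n+1)(n+2)/2$ |
| Quadratics with a known pattern of $s$ off-diagonal pairs | $2n+1+s$ |
| Separable polynomials of degree at most $p$, $p\ge2$ | $np+1$ |
| All polynomials of degree at most $p$, $p\ge2$ | $\binom{n+p}{p}$ |

Theorem 2 also applies to general linear observations. Solving $Hx=g$ exactly, with $H$ symmetric positive definite and both $H$ and $g$ unknown, requires all $n(n+3)/2$ linear observations of $(H,g)$. The halving that [9] achieves for general matrices cannot be combined with the halving due to symmetry.

Problem HS21, used in [1], has $n=2$, and its solution $(2,0)$ lies inside an edge. Algorithm 2 takes a step with error $O(\Delta^2)$ from three strictly feasible values, whereas a complete quadratic model takes six. By Theorem 4, any step rule with two values fails to be superlinear for almost every nearby quadratic.

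For $n=100$, an unconstrained strictly convex quadratic costs exactly $5151$ values. For a strictly convex–concave quadratic with two known blocks of size $50$, formula (7) gives a method with $3455$ values. Theorem 6(a) shows that at least $2651$ are needed.

## 5 Conclusions

1. In every finite-dimensional analytic model space containing the affine functions, exact minimization almost always requires learning the objective on the optimal face, up to a constant. Adaptivity, randomization and infeasible sampling do not reduce the interpolation count by even one value.
2. The same counts govern trust-region steps of order $p$ and superlinear steps without stored values. For the latter, active constraints replace $n$ by the dimension of the optimal face and give no further saving. For quadratics, the phenomenon is specific to definite Hessians, since saddle points can be cheaper.
3. The results have limits. The constants in Lemma 4 come from compactness and are not explicit, so Theorems 2–4 do not exclude savings at moderate accuracy. Theorem 4 does not cover methods that reuse earlier values. Theorem 5 uses arbitrarily large condition numbers and leaves a gap of one value. Theorem 6 leaves a gap of $O(n^{3/2})$ values.
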